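# Locating the boundary of an ergodic square-root diffusion under high-frequency sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary square-root diffusion with unknown lower boundary $\ell$ and Feller index $\nu>0$ is observed $n$ times with step $h\to0$ over a horizon $T=nh\to\infty$. For $\nu\le1$ we also assume $T/\log^2n\to\infty$. We determine the optimal rate for $\ell$, the limit experiment and, when the other parameters are known, the exact asymptotic minimax risk. The rate is $\sqrt n$ for $\nu>2$, $\sqrt{n\log T}$ for $\nu=2$, and $n^{1/\nu}$ for $\nu\le1$. For $1<\nu<2$ it depends on the sampling design. As the limit of $nh^\nu$ passes from zero to infinity, the experiment changes from a mixed Gaussian one with stable information, through a Poisson cloud of Bessel paths, to a Poisson endpoint problem. For $\nu\le2$, the optimal limit law under absolute loss is attained without knowing the other three parameters. For $\nu>2$, not knowing them multiplies the optimal variance by $\nu-1$, and a closed-form estimator attains this bound.

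*Keywords:* CIR process; Boundary estimation; Limit experiment; Pitman estimator; High-frequency data

## 1. Introduction

### 1.1 Objective

Let $X$ be the stationary solution of
$$dX_t=\{\alpha-\beta(X_t-\ell)\}\,dt+\sqrt{\gamma(X_t-\ell)}\,dW_t,\qquad \alpha,\beta,\gamma>0,\quad \ell\in\mathbb R .\tag{1.1}$$
This is the Cox–Ingersoll–Ross (CIR) process on $[\ell,\infty)$. Up to reflection, it is the general ergodic scalar diffusion with affine drift and nonconstant affine variance [4, 6]. Put
$$\nu=2\alpha/\gamma,\qquad \kappa=2\beta/\gamma,\qquad \vartheta=(\nu,\beta,\gamma).$$
We want to estimate $\ell$ from $X_{t_0},\dots,X_{t_n}$, where $t_j=jh$. Throughout we assume
$$h\to0,\qquad T:=nh\to\infty,\qquad\text{and}\qquad T/\log^2n\to\infty\ \text{ if }\nu\le1.\tag{1.2}$$
The step may tend to zero arbitrarily slowly.

The closest earlier results are the following.

- For known $\ell$ and $\nu>5$, Cheng, Hufnagel and Masuda [2] estimate $(\alpha,\beta,\gamma)$ at rates $(\sqrt T,\sqrt T,\sqrt n)$ by Gaussian quasi-likelihood. They start from closed-form estimators similar to the low-frequency ones of Overbeck and Rydén [13].
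- For known $\ell$ and $\gamma$, Ben Alaya, Kebaier and Tran [1] prove local asymptotic normality (LAN) for the drift when $\nu>(11+\sqrt{89})/2$. Ning [12] has extended this to $\nu>1$.
- For nondegenerate diffusions, regular parameters of the diffusion coefficient have rate $\sqrt n$ [7, 8].
- For independent observations with density of order $(x-\ell)^{\nu-1}$ near $\ell$, the endpoint has rate $\sqrt n$, $\sqrt{n\log n}$ or $n^{1/\nu}$ according as $\nu>2$, $\nu=2$ or $\nu<2$; see [9, Chapter VI] and [15, 17].

The lack of ellipticity is a technical obstacle in [2]. Once $\ell$ is unknown, it changes the answer. The parameter $\ell$ enters the diffusion coefficient, so squared increments estimate it. It is also an endpoint of the support, so the smallest observations estimate it. We find the balance between these two sources of information in the following five cases, where $r_n$ is the optimal order of the error.

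| Case | Conditions | $\kappa r_n$ | Limit experiment |
|---|---|---|---|
| (i) | $\nu>2$ | $n^{-1/2}$ | Gaussian shift |
| (ii) | $\nu=2$ | $(n\log T)^{-1/2}$ | Gaussian shift |
| (iii) | $1<\nu<2$, $nh^\nu\to0$ | $(\beta h)^{1/2}(\beta T)^{-1/(2\nu-2)}$ | mixed Gaussian, with stable information |
| (iv) | $1<\nu<2$, $n(\beta h)^\nu\to\lambda\in(0,\infty)$ | $\beta h$ | Poisson cloud of Bessel paths |
| (v) | $0<\nu<2$, $nh^\nu\to\infty$ | $n^{-1/\nu}$ | Poisson endpoint problem |

Every design satisfying (1.2) has a subsequence in one of these cases. The rates in (ii) and (iii), and the limits in (iii) and (iv), differ from those of both the elliptic and the independent theory. We know of no earlier treatment of $\ell$ under high-frequency sampling.

Section 2 takes $\vartheta$ as known and obtains the limit experiments and minimax constants. Section 3 treats unknown $\vartheta$. It gives an estimator and confidence intervals that do not require knowing which case holds.

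### 1.2 Preliminaries

Write $Y=X-\ell$ and $y_j=Y_{t_j}$. The invariant density $\pi$ of $Y$ is gamma with shape $\nu$ and rate $\kappa$. Put $a=e^{-\beta h}$ and $\delta=(1-a)/\kappa$. The transition density over one step is
$$p(y,y')=\frac1\delta\,q\Big(\frac{ay}\delta,\frac{y'}\delta\Big),\qquad q(z,x)=e^{-z-x}x^{\nu-1}\Phi(zx),\qquad \Phi(t)=\sum_{k\ge0}\frac{t^k}{k!\,\Gamma(k+\nu)} .\tag{1.3}$$
Thus $q(z,\cdot)$ is a Poisson$(z)$ mixture of gamma laws with shapes $\nu+k$. Its $k$th cumulant is $(k-1)!\,(kz+\nu)$.

We set $q=0$ if either argument is nonpositive, and write $x_+^s=x^s1_{\{x>0\}}$ for every real $s$. A kernel started outside its state space jumps to a cemetery. For a state $y$, the letter $z$ means $ay/\delta$, and $z_j=ay_{j-1}/\delta$.

In the proofs we replace $Y_t$ by $\kappa Y_{t/\beta}$, and so take $\ell=0$ and $\beta=\kappa=1$. The generator is then $\mathcal Lf=yf''+(\nu-y)f'$, and $\delta\sim h$. It is self-adjoint in $L^2(\pi)$ with spectral gap $1$. In particular, $n^{-1}\sum_jf(y_j)\to\pi(f)$ in $L^1$ for every $f\in L^1(\pi)$. Constants in $\lesssim$ may depend on $\vartheta$ and on fixed local parameters.

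Define
$$\|f\|_*^2=\sum_{k\ge0}\operatorname{cov}(f(y_0),f(y_k)),\qquad \chi(m)=\int_0^1(m+t)^{-\nu}dt .$$
Then $\|\cdot\|_*$ is a seminorm, and $\operatorname{var}\sum_{j=1}^nf(y_{j-1})\le2n\|f\|_*^2$.

**Lemma 1.1.**

1. $\mathbb P(\max_{t\le T}Y_t>y)\lesssim Te^{-y/2}$. If $\nu>1$, then $\mathbb P(\min_{t\le T}Y_t\le y)\lesssim Ty^{\nu-1}$.
2. If $h\lesssim m\le1$ and $|f(y)|\lesssim e^{-y/m}$, then $\|f\|_*^2\lesssim m^{2\nu}\chi(m)/h$.
3. If $0\le f\le1$, then
$$\mathbb E\exp\Big(-\sum_{j=1}^nf(y_{j-1})\Big)\le\exp\Big(-c\min\Big\{n\pi(f),\ \frac{n\pi(f)^2}{\|f\|_*^2},\ T\Big\}\Big).$$

*Proof.* Part 1 follows by optional stopping from $\mathcal Le^{y/2}\le C$ and $\mathcal Ly^{1-\nu}=(\nu-1)y^{1-\nu}$.

Formula (1.3) gives
$$\mathbb Ee^{-(Y_0+Y_t)/m}=m^{2\nu}(m^2+2m+1-e^{-t})^{-\nu}.\tag{1.4}$$
Hence the covariance in part 2 at time lag $t\le1$ is $O(m^{2\nu}(m+t)^{-\nu})$. By the spectral theorem it is $O(m^{2\nu}e^{-t})$ for $t\ge1$. Summation proves part 2.

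For part 3, let $P$ be the transition operator and $\mathcal E(g)=\langle g,(1-P)g\rangle_\pi$. Two applications of the Cauchy–Schwarz inequality give
$$|\pi(f)\pi(g)|\le|\pi(fg)|+|\operatorname{cov}_\pi(f,g)|\le\{\pi(f)\pi(fg^2)\}^{1/2}+\|f\|_*\mathcal E(g)^{1/2}.$$
Also $\pi(g^2)\le\pi(g)^2+\mathcal E(g)/(1-a)$. Therefore $\mathcal E(g)+\pi(fg^2)\ge2\eta\,\pi(g^2)$, where $\eta=c\min\{\pi(f),\pi(f)^2/\|f\|_*^2,h\}$. It follows that
$$\|e^{-f/2}Pe^{-f/2}\|=\sup_g\frac{\pi(g^2)-\mathcal E(g)}{\pi(e^fg^2)}\le1-\eta .$$
The expectation is at most the $(n-1)$th power of this norm. ∎

Consider two Markov chains with laws $\mathbb P$ and $\mathbb P'$. Let $H_j$ be the $L^2$ distance between the square roots of their transition densities from $y_{j-1}$, and let $H_0$ be the corresponding initial distance. We call $\mathcal H=\sum_{j=0}^nH_j^2$ the *Hellinger sum*. Let $Z$ be the $\mathbb P$-density of the absolutely continuous part of $\mathbb P'$. For every $\epsilon>0$,
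$$\|\mathbb P-\mathbb P'\|\lesssim\sqrt\epsilon+\mathbb P(\mathcal H>\epsilon),\qquad \mathbb EZ^{1/2}\le(\mathbb Ee^{-\mathcal H/2})^{1/3}.\tag{1.5}$$
The first inequality, for the total variation norm, is in [10, Section V.4]. For the second, $Z^{1/2}/\prod_j(1-H_j^2/2)$ has mean at most one, so $\mathbb EZ^{1/4}\le(\mathbb Ee^{-\mathcal H/2})^{1/2}$. Hölder's inequality gives $\mathbb EZ^{1/2}\le(\mathbb EZ^{1/4})^{2/3}$.

## 2. Likelihood for the boundary

### 2.1 Transition density under a shift

For $y,u>0$ put $w=u/\delta$ and
$$\Delta(x)=\sqrt{q(z+aw,x+w)}-\sqrt{q(z,x)},\qquad H(y,u)=\|\Delta\|_{L^2(\mathbb R)}.$$
So $H(y,u)$ compares the kernels with boundaries $0$ and $-u$, both started at $y$. We also need
$$\varrho(y)^2=\frac1{(y+h)^2}+\frac h{y+h},\qquad \varpi(w)=w^\nu+w^2\int_w^1x^{\nu-3}dx,$$
$$D_w(x)=\big\{(x+w)_+^{(\nu-1)/2}-x_+^{(\nu-1)/2}\big\}1_{\{x\le1\}} .$$
For $w\le1$ we have $\|D_w\|^2\lesssim\varpi(w)$. If $\nu=2$, then $\|D_w\|^2=\frac14w^2\log(1/w)+O(w^2)$.

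**Lemma 2.1.** The following statements hold, the first two locally uniformly in $\nu$.

(a) If $w\le1$, then $\big\|\Delta-\{e^{-z}/\Gamma(\nu)\}^{1/2}D_w\big\|\lesssim u\varrho(y)$.

(b) $H(y,u)^2\lesssim\varpi(w\wedge1)e^{-z}+u^2\varrho(y)^2$.

(c) $H(y,u)\gtrsim u/(y+u+h)$. If $y\le h$ and $w\le1$, then $H^2\gtrsim w^\nu$. If moreover $\nu=2$ and $w$ is small, then $H^2\gtrsim w^2\log(1/w)$.

(d) If $y$ stays bounded, $y/h\to\infty$ and $u/y\to0$, then
$$H(y,u)=(1+o(1))\frac u{\sqrt8\,y}+O\big(\varpi(w\wedge1)^{1/2}e^{-z/2}\big).$$

*Proof.* Let $\psi=\Phi'/\Phi$, so that $0<\psi\le1/\nu$. Since $\Phi(t)=t^{(1-\nu)/2}I_{\nu-1}(2\sqrt t)$, the large-argument expansion of the Bessel function gives
$$t\psi(t)=\sqrt t-\frac{2\nu-1}4+O(t^{-1/2}),\qquad q(z,x)\asymp x^{\nu-1}(1+zx)^{1/4-\nu/2}e^{-(\sqrt x-\sqrt z)^2}.\tag{2.1}$$
The location and scale scores are
$$S_1=-(\partial_z+\partial_x)\log q=2-\frac{\nu-1}x-(z+x)\psi(zx),$$
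$$S_2=-1-(z\partial_z+x\partial_x)\log q=z+x-\nu-2zx\,\psi(zx).$$
Put $N=(x-z)/\sqrt{2z}$. For $z\ge1$ and $|x-z|\le z/2$, (2.1) shows that
$$-zS_1\ \text{ and }\ S_2\quad\text{both equal}\quad\tfrac12(N^2-1)+O\big(z^{-1/2}(1+|N|^3)\big).\tag{2.2}$$
Under $q(z,\cdot)$, the variable $N$ converges to $N(0,1)$ with all moments as $z\to\infty$. The set $|x-z|>z/2$ has exponentially small probability, and $|S_1|\lesssim1+z+x$ for $x>1$. Hence the $L^2(q)$ norm of $S_11_{\{x>1\}}$ is $O(1/(1+z))$, and is asymptotic to $1/(\sqrt2z)$.

The norm of $\partial_z\log q=x\psi(zx)-1$ is $O((1+z)^{-1/2})$. For $z\ge1$ this follows by comparison with the Poisson information $1/z$, and for $z\le1$ from the bound on $\psi$.

Now differentiate $\sqrt{q(z+at,x+t)}$ in $t$, and use $a\partial_z+\partial_x=(\partial_z+\partial_x)-\delta\partial_z$. Minkowski's inequality gives
$$\|\Delta1_{\{x>1\}}\|\lesssim u\varrho(y).$$
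Under the conditions of (d), it gives the sharper bound $(1+o(1))u/(\sqrt8y)$.

For $x\le1$ and $w\le1$, write $q=x^{\nu-1}k(z,x)$. Then $k(z,0)=e^{-z}/\Gamma(\nu)$, and $|\nabla\sqrt k|\lesssim e^{-z/5}$ on $[z,z+1]\times[0,2]$. Consequently
$$\Delta(x)=\sqrt{k(z,0)}\,D_w(x)+O\Big(e^{-z/5}\big\{x_+|D_w(x)|+w(x+w)_+^{(\nu-1)/2}\big\}\Big).$$
The remainder has $L^2(-w,1)$ norm $O(we^{-z/5})$. This proves (a). It also proves (b) and the upper bound in (d) when $w\le1$. For $w>1$, divide the shift into $\lceil w\rceil$ equal steps and use the triangle inequality.

For the lower bounds take $f(x)=(x-z-\nu)^2-(2z+\nu)$. Let $E$ and $E'$ be the expectations under $q(z,\cdot)$ and $q(z+aw,\cdot+w)$. Then
$$Ef=0,\qquad E'f=2aw+\delta^2w^2,\qquad E'f\le H\big\{(Ef^2)^{1/2}+(E'f^2)^{1/2}\big\}.\tag{2.3}$$
Both square roots are $O(1+z+w+\delta^2w^2)$, which proves the first assertion of (c). Under the conditions of (d), both are asymptotic to $\sqrt8z$, which completes (d). The second assertion of (c) comes from the interval $(-w,0)$, where one density vanishes. The third follows from (a). ∎

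### 2.2 Asymptotics for the likelihood ratio

Let $Z_n(v)$ be the likelihood ratio of $\ell+r_nv$ against $\ell$, with $\vartheta$ fixed. We first describe its limit $Z(v)$.

**Cases (i)–(iii).** Put $Z(v)=\exp(v\sqrt V\,N-v^2V/2)$, where $N$ is standard normal and independent of $V$. In case (i), $V=1/\{2(\nu-1)(\nu-2)\}$. In case (ii), $V=1/2$. In case (iii), $V$ is positive stable:
$$\mathbb Ee^{-\eta V}=\exp\{-C_\nu(\eta/2)^{\nu-1}\},\qquad C_\nu=\frac{\Gamma(2-\nu)}{\Gamma(\nu-1)\Gamma(\nu)} .\tag{2.4}$$

**Case (iv).** Let $\mathbb Q$ be the $\sigma$-finite law of the stationary chain $(\omega_j)_{j\in\mathbb Z}$ with kernel $q$ and reversible measure $z^{\nu-1}dz/\Gamma(\nu)$. This chain is one half of a squared Bessel process of dimension $2\nu$, read at integer times. It tends to infinity in both time directions.

Let $\mathbb M$ be the restriction of $\mathbb Q$ to paths whose minimum is at $j=0$. Then $\mathbb Q$ is the sum of all time shifts of $\mathbb M$. Take a Poisson process $\mathcal P$ of paths with intensity $\lambda\mathbb M$; this is a random interlacement in the sense of Sznitman [16]. Put
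$$Z(v)=\lim_{M\to\infty}\ \prod_{\omega\in\mathcal P}\ \prod_{j:\,\omega_{j-1}\le M}\frac{q(\omega_{j-1}-v,\ \omega_j-v)}{q(\omega_{j-1},\omega_j)} .\tag{2.5}$$

**Case (v).** Take Poisson points $x_i$ on $(0,\infty)$ with intensity $x^{\nu-1}dx/\Gamma(\nu)$, and put
$$Z(v)=\lim_{M\to\infty}\exp\Big\{\frac{M^\nu-(M-v)^\nu}{\Gamma(\nu+1)}\Big\}\prod_{x_i\le M}(1-v/x_i)_+^{\nu-1}.\tag{2.6}$$

**Theorem 2.2.** Assume (1.2) and one of (i)–(v). The finite-dimensional distributions of $Z_n$ converge to those of $Z$. The limits (2.5) and (2.6) exist in probability. For each $v$, they are almost surely positive exactly when $v$ lies below the smallest value of the Poisson configuration.

For the Gaussian cases we use a version of Le Cam's expansion [11, Chapter 6] that needs only Hellinger distances.

**Lemma 2.3.** Let $p_v$, $v\in\mathbb R^k$, be kernels depending on $n$. Let $H_j(v,v')$ be their distances at $y_{j-1}$, and put $L_j(v)=(p_v/p_0)(y_{j-1},y_j)$. Suppose that, under $p_0$, for all $v,v'$,
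$$\sum_{j=1}^nH_j(v,v')^2=\tfrac14(v-v')^\top V_n(v-v')+o_p(1),\tag{2.7}$$
with $V_n$ tight. Then
$$\sum_j\log L_j(v)=v^\top M_n-\tfrac12v^\top V_nv+o_p(1).$$
Here $M_n$ is a sum of martingale differences with predictable covariance $V_n+o_p(1)$, and it satisfies the conditional Lindeberg condition.

*Proof.* Regard $\big(\sqrt{p_v(y_{j-1},\cdot)}-\sqrt{p_0(y_{j-1},\cdot)}\big)_{j\le n}$ as a vector in a direct sum of $L^2$ spaces. By (2.7) and polarization, it is linear in $v$ up to errors of norm $o_p(1)$. On $\{p_0=0\}$ the vectors at $v$ and $-v$ are both nonnegative, so this set contributes $o_p(1)$.

Put $\xi_j(v)=\sqrt{L_j(v)}-1\ge-1$. If $|\xi_j(v)|>\epsilon$, then $t\xi_j(v)<-2$ for one of $t=\pm2/\epsilon$. For that $t$,
$$|\xi_j(tv)-t\xi_j(v)|\ge|\xi_j(v)|/\epsilon .$$
Approximate linearity therefore implies the conditional Lindeberg condition. It follows that $\max_j|\xi_j|\to0$, $\max_jH_j\to0$ and $\sum\xi_j^2=\sum H_j^2+o_p(1)$. Finally, $\mathbb E_{j-1}\xi_j=-H_j^2/2$, so Taylor's formula gives
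$$\sum\log L_j=2\sum(\xi_j-\mathbb E_{j-1}\xi_j)-2\sum H_j^2+o_p(1).$$
Take for the coordinates of $M_n$ the first sum on the right at the basis vectors. ∎

From now on $r=r_n$, and $p_v$ is the kernel with boundary $rv$. The initial factor of $Z_n(v)$ tends to one in probability, so we omit it in the proof of Theorem 2.2.

Since $\pi(e^{-z})=\delta^\nu$, the first term of Lemma 2.1(b) has expected sum of order
$$b_n=nh^\nu\varpi(1\wedge r/\delta).$$
We have $b_n=O(1)$ in every case. Moreover $b_n\to0$ in (i) and (iii), and also in (ii) if $Th$ is bounded. Except in (i), $nr^2\to0$.

*Proof of Theorem 2.2 in cases (i)–(iii).* In these cases $\min_jy_j/r\to\infty$ in probability. This follows from $nr^\nu\to0$ in (i) and (ii), and from Lemma 1.1(1) in (iii). With $g=|v-v'|$,
$$H_j(v,v')=H\big(y_{j-1}-r(v\vee v'),\,rg\big),$$
and the first argument is $y_{j-1}(1+o_p(1))$ uniformly in $j$. We verify (2.7).

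*Case (i).* Use Lemma 2.1(d) on $[\epsilon,1/\epsilon]$ and Lemma 2.1(b) elsewhere, and let $\epsilon\to0$. This gives (2.7) with $V_n=\pi(y^{-2})/2=V$.

*Case (ii).* Put $L=\log T$ and $m=h\vee T^{-1}$. States above $1$ contribute $o_p(1)$.

On $(Lm,1]$ use Lemma 2.1(d). Its remainder contributes $O_p(b_ne^{-cL})$. The average
$$\frac1n\sum_jy_{j-1}^{-2}1_{\{Lm<y_{j-1}\le1\}}$$
has mean $\log(1/m)+O(\log L)$. By Lemma 1.1(2) on dyadic intervals, its standard deviation is $O((mT)^{-1/2})=O(1)$. This range therefore contributes $g^2\log(1/m)/(8L)+o_p(1)$.

With probability tending to one, all states exceed $1/(TL)$. Also
$$nr^2\pi\big(\varrho^2;\ 1/(TL)<y\le Lm\big)\lesssim(\log L)/L .$$
By passing to subsequences, we may assume that $Th$ is bounded or tends to infinity. If it is bounded, states below $Lm$ are negligible and $\log(1/m)\sim L$.

If $Th\to\infty$, then $w=rg/\delta\to0$. Lemma 1.1(2) gives $\sum e^{-z_j}=n\delta^2(1+o_p(1))$, and the states above $Lm$ are negligible in this sum. By Lemma 2.1(a), the states below $Lm$ contribute
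$$\tfrac14w^2\log(1/w)\,n\delta^2+o_p(1)=\frac{g^2\log(Th)}{8L}+o_p(1).$$
Since $\log(1/h)+\log(Th)=L$, both alternatives give (2.7) with $V_n=1/2$.

*Case (iii).* Put $\mu=\nu-1$ and $m=T^{-1/\mu}$. Then $r^2=hm$ and $h/m\to0$. The path goes below $\epsilon m$ with probability $O(\epsilon^\mu)$. States above $m/\epsilon$ contribute $O(\epsilon^{2-\nu})+o(1)$ in mean. Lemma 2.1(d) applies in between, so (2.7) holds with
$$V_n=\frac{r^2}2\sum_jy_{j-1}^{-2}.$$

For $G(y)=(y\vee\epsilon m)^{-2}$ and $t\le h$, reversibility gives
$$\mathbb E|G(Y_t)-G(Y_0)|\lesssim\mathbb E\big[(Y_0\vee\epsilon m)^{-3}|Y_t-Y_0|\big]\lesssim\sqrt h\,(\epsilon m)^{\nu-5/2}.$$
After multiplication by $mT$, this is $O(\epsilon^{\nu-5/2}\sqrt{h/m})$. Hence
$$2V_n=m\int_0^TY_t^{-2}dt+o_p(1).$$

To find the limit, fix $\eta>0$ and let
$$f(x)=\frac2{\Gamma(\mu)}(\eta/x)^{\mu/2}K_\mu\big(2\sqrt{\eta/x}\big),\qquad \phi(x)=\frac{xf'(x)}{f(x)}\ge0 .$$
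The function $f$ increases from $0$ to $1$ and solves $xf''+\nu f'=\eta x^{-2}f$. Therefore
$$f(Y_t/m)\exp\Big\{\int_0^t\phi(Y_s/m)\,ds-\eta m\int_0^tY_s^{-2}ds\Big\}$$
is a local martingale.

The asymptotics of $K_\mu$ give $\phi(x)\sim\Gamma(1-\mu)\Gamma(\mu)^{-1}(\eta/x)^\mu$ at infinity and $\phi(x)=O(x^{-1/2})$ at zero. Thus $T\phi(y/m)$ converges in $L^1(\pi)$. Since $\pi(y^{-\mu})=1/\Gamma(\nu)$, the ergodic theorem yields
$$\int_0^T\phi(Y_s/m)\,ds\to C_\nu\eta^\mu\quad\text{in probability}.$$
Stop the local martingale when this integral reaches $C_\nu\eta^\mu+1$. It is then bounded, and stopping before $T$ has vanishing probability. As $f(Y_0/m)$ and $f(Y_T/m)$ tend to one, we obtain
$$\mathbb E\exp\Big(-\eta m\int_0^TY_t^{-2}dt\Big)\to e^{-C_\nu\eta^\mu}.$$
So $V_n$ converges in law to the variable in (2.4).

*Identification of the limit.* By Lemma 2.3, $\log Z_n(v)$ is tight for every $v$. Hence the law at $0$ is contiguous to the law at $rv$. Translation invariance gives the converse as well.

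The limit law of $V_n$ is the same under both laws. In case (iii), this holds because replacing $y_j$ by $y_j+rv$ multiplies $V_n$ by $1+o_p(1)$. Le Cam's third lemma now shows that every subsequential limit $(M,V)$ of $(M_n,V_n)$ satisfies
$$\mathbb E\big[e^{vM-v^2V/2}F(V)\big]=\mathbb EF(V)$$
for all $v$ and all bounded continuous $F$. Thus $M$ is conditionally $N(0,V)$ given $V$. ∎

*Proof in case (iv).* We begin with the point process of pairs $(y_{j-1}/\delta,y_j/\delta)$, using the blocking method for clusters of extremes [3]. Let $g\ge0$ be bounded and continuous, and zero when its first argument is large. Write $g_j$ for its value at the $j$th pair. Then $\mathbb P(g_j\ne0)=O(1/n)$.

Split the sample into blocks of $N\sim n/\sqrt T$ steps, separated by gaps of duration $T^{1/4}$. The omitted steps contain a nonzero term with probability $O(T^{-1/4})$. By the spectral gap, the Laplace functional factors over blocks up to an error $O(\sqrt Te^{-T^{1/4}})$. Within one block,
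$$1-\mathbb Ee^{-\sum_{j\le N}g_j}=\sum_{j\le N}\mathbb E\Big[(1-e^{-g_j})e^{-\sum_{j<k\le N}g_k}\Big].$$
By (1.4),
$$\sum_{R<k\le N}\mathbb P(g_1g_{1+k}\ne0)\lesssim h^\nu(R^{1-\nu}+Nh^\nu),\qquad Nh^\nu\to0 .$$
We may therefore cut the inner sum after $R$ terms, and let $n\to\infty$ and then $R\to\infty$. The rescaled kernel converges to $q$, and $n\delta\,\pi(\delta x)\to\lambda x^{\nu-1}/\Gamma(\nu)$. Dominated convergence gives
$$-\log\mathbb Ee^{-\sum_jg_j}\to\lambda\,\mathbb Q\Big[(1-e^{-g_0})e^{-\sum_{k>0}g_k}\Big]=\lambda\,\mathbb M\Big[1-e^{-\sum_kg_k}\Big].$$
The equality follows by telescoping, since $\mathbb Q$ is the sum of the shifts of $\mathbb M$. So the pairs converge to the consecutive pairs of $\mathcal P$. By continuous mapping, the products of $L_j(v)$ over $y_{j-1}\le M\delta$ converge to those in (2.5), jointly for finitely many $M$ and $v$.

The product of the remaining factors is the likelihood ratio of a chain that uses $p_v$ above $M\delta$ and $p_0$ below. By Lemma 2.1(b), its expected Hellinger sum against $p_0$ is $O(M^{\nu-2})+o(1)$. By (1.5), this product tends to one in probability as $n\to\infty$ and then $M\to\infty$.

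The same bound holds for the range $M\delta<y_{j-1}\le M'\delta$, uniformly in $M'$. Hence the tail products in (2.5) tend to one in probability. This proves existence, positivity and convergence. ∎

*Proof in case (v).* Now $w=r/\delta\to0$ and $\chi(h)/T\to0$. Lemma 1.1(2) gives $w^\nu\sum e^{-z_j}\to1$ in probability. For fixed $M>|v|$ and $y>r\max(v,0)$, (1.3) gives
$$\int_{y'\le Mr}p_v(y,y')\,dy'=\frac{(M-v)^\nu w^\nu}{\Gamma(\nu+1)}\big\{e^{-z}+O(we^{-z/3})\big\}.\tag{2.8}$$
Take $v=0$. The compensator of the points $y_j/r$ converges to $x^{\nu-1}dx/\Gamma(\nu)$, and its individual terms vanish uniformly on bounded sets. These two properties imply convergence to the Poisson process with that intensity [5].

Let $c(y)$ be the ratio of the probabilities of $\{y'>Mr\}$ under $p_v$ and $p_0$. Consider the kernel equal to $p_0$ on $\{y'\le Mr\}$ and to $p_v/c(y)$ on its complement. From states $y\le rv$, use $p_0$. The Hellinger distance of this kernel from $p_0$ is at most
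$$2\big\|(\sqrt{p_v}-\sqrt{p_0})1_{\{y'>Mr\}}\big\|.$$
For large $M$, Lemma 2.1(a) bounds the expected Hellinger sum by a multiple of
$$M^{\nu-2}+nr^2\pi(\varrho^2)\lesssim M^{\nu-2}+w^{2-\nu}.$$
So $\prod_{y_j>Mr}L_j(v)/c(y_{j-1})$, with factors from states $y_{j-1}\le rv$ omitted, is close to one by (1.5).

By (2.8), the product of the factors $c(y_{j-1})$ converges to the exponential in (2.6). There are $O_p(1)$ indices with $y_j\le Mr$, and their $z_j$ are $O_p(1)$, again by (2.8). On $\{\min_jy_j>rv\}$, each has $L_j(v)=(1-rv/y_j)^{\nu-1}(1+o_p(1))$. Off this event $Z_n(v)=0$. Therefore
$$Z_n(v)=R_{n,M}\exp\Big\{\frac{M^\nu-(M-v)^\nu}{\Gamma(\nu+1)}\Big\}\prod_{y_j\le Mr}(1-rv/y_j)_+^{\nu-1},\tag{2.9}$$
where $R_{n,M}\to1$ in probability as $n\to\infty$ and then $M\to\infty$. Comparing two values of $M$ and using Poisson convergence completes the proof as in case (iv). ∎

### 2.3 Pitman estimator

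**Lemma 2.4.** Under the assumptions of Theorem 2.2, there is $c>0$ such that, for every $k$ and all sufficiently large $n$,
$$\mathbb E|Z_n(v)-Z_n(v')|\lesssim|v-v'|^c,\qquad \mathbb EZ_n(v)^{1/2}\le C_k(1+|v|)^{-k},\tag{2.10}$$
uniformly in $v,v'\in\mathbb R$.

*Proof.* By translation, the first inequality reduces to comparing the boundaries $0$ and $-rg$, with $0<g\le1$. Lemma 2.1(b) gives
$$H(y,rg)^2\lesssim g^{\nu\wedge1}\bar H(y),\qquad \bar H(y)=\varpi(1\wedge r/\delta)e^{-z}+r^2\varrho(y)^2 .$$
The squared initial distance is also $O(g^{\nu\wedge1})$.

In cases (i), (iv) and (v), $\sum\bar H(y_{j-1})$ has bounded mean. In (ii) and (iii), its restriction to states above $\epsilon T^{-1/(\nu-1)}$ has mean $O(1/\epsilon)$, and lower states occur with probability $O(\epsilon^{\nu-1})$. In every case, therefore, $\mathbb P(\sum\bar H>t)\lesssim t^{-c}$. The first inequality now follows from (1.5), with $\epsilon=g^{(\nu\wedge1)/2}$.

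For the second inequality, let $|v|\ge1$, $u=r|v|$ and $\mathcal A=\mathbb EZ_n(v)^{1/2}$. This affinity is even in $v$. Suppose first that $u\le1$. If $H(y,u)^2\gtrsim\epsilon$ for $y\le m$, where $h\lesssim m\le1$, then (1.5) and Lemma 1.1 give
$$\mathcal A\le\exp\big(-c\min\{n\epsilon m^\nu,\ T/\chi(m)\}\big).\tag{2.11}$$
We insert the bounds of Lemma 2.1(c).

- **$\nu\le1$.** Take $m=h\vee u$. The minimum in (2.11) is at least a multiple of $|v|^\nu\wedge(T/\log n)$. Since $|v|\le n^{1/\nu}$, this suffices by (1.2).

- **$1<\nu<2$.** Take $m=h$ if $u\le\delta$, and $m=1\wedge(u^2/h)$ otherwise. The minimum is at least a multiple of
$$\min\{nu^\nu,\ T(u^2/h)^{\nu-1},\ T\}\gtrsim|v|^{2\nu-2}\wedge T .$$

- **$\nu>2$, or $\nu=2$ and $|v|\ge\log T$.** The choice $m=1$ gives $|v|\wedge T$.

- **$\nu=2$ and $|v|<\log T$.** If $h>T^{-1/2}$, then $\log(h/u)\gtrsim\log T$, and $m=h$ gives $v^2\wedge\sqrt T$. If $h\le T^{-1/2}$, apply Lemma 1.1(3) to
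$$f(y)=cu^2(y+T^{-1/2})^{-2}1_{\{y\le1\}} .$$
Here $f\le H^2/2$ and $n\pi(f)\asymp v^2$. A dyadic decomposition gives $\|f\|_*^2\lesssim u^4\sqrt T/h$. We again obtain $v^2\wedge\sqrt T$.

For $\nu>1$, these bounds suffice when $|v|\le T/(nr^2)$, because that quantity is at most a fixed power of $T$.

For larger $|v|$, use $\sum H_j^2\gtrsim nu^2/(2+\max_tY_t)^2$. By Lemma 1.1(1) and (1.5),
$$\mathcal A^3\lesssim T\exp\{-c(nu^2)^{1/3}\}.$$
This suffices because now $nu^2\ge T|v|$.

Finally let $u>1$, with any $\nu$. The same argument gives $\mathcal A^3\lesssim Te^{-cn^{1/3}}$. The initial observation alone gives $\mathcal A\lesssim e^{-u/4}$. Since $|v|\le un^C$, the two bounds together finish the proof. ∎

Let $\Pi_n^\vartheta$ be the probability measure on boundaries whose density is proportional to the likelihood. For $s\ge1$, let $\ell^*_{n,s}$ be the minimizer in $x$ of $\int|x-u|^s\,\Pi_n^\vartheta(du)$. This is Pitman's estimator [14].

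**Theorem 2.5.** Assume (1.2) and one of (i)–(v), with $\vartheta$ known. Let $\tau_s$ minimize $\int|x-v|^sZ(v)\,dv$. Then
$$r_n^{-1}(\ell^*_{n,s}-\ell)\xrightarrow{\mathcal L}\tau_s,$$
with convergence of all moments. For every nonempty open interval $J$,
$$\inf_{\hat\ell}\ \sup_{\ell\in J}\ \mathbb E_\ell|\hat\ell-\ell|^s\sim r_n^s\,\mathbb E|\tau_s|^s ,\tag{2.12}$$
where the infimum is over all estimators. In cases (i)–(iii), $\tau_s=N/\sqrt V$, and $\mathbb E\tau_s^2$ equals, respectively,
$$2(\nu-1)(\nu-2),\qquad 2,\qquad 2\,\Gamma\Big(\frac\nu{\nu-1}\Big)C_\nu^{-1/(\nu-1)} .$$

*Proof.* We use Ibragimov and Has'minskii [9, Theorem I.10.2]. Its hypotheses, locally uniform in the parameter, are:

- finite-dimensional convergence of $Z_n$;
- a Hölder bound of some positive order for $\mathbb E|Z_n^{1/2}(v)-Z_n^{1/2}(v')|^2$;
- decay of $\mathbb EZ_n^{1/2}(v)$ faster than every power as $n,|v|\to\infty$;
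- uniqueness of $\tau_s$.

It concludes that the normalized Bayes estimator converges to $\tau_s$ with all moments, for every positive continuous prior density of polynomial growth on an open interval.

Uniformity in $\ell$ is automatic in a location model. The first three hypotheses follow from Theorem 2.2 and Lemma 2.4. The minimizer is unique because $\{Z>0\}$ is an interval up to a Lebesgue null set.

The flat prior gives the first assertion and the upper bound in (2.12). For the lower bound, take the uniform prior on a bounded subinterval of $J$, and apply Fatou's lemma to its Bayes risk. The last constant is $\mathbb EV^{-1}=\int_0^\infty\mathbb Ee^{-\eta V}d\eta$. ∎

We shall also use that $Z_n\to Z$ in law in $L^1(\mathbb R)$. On compact intervals, the first bound of (2.10) allows approximation by step functions. To control the tails, use a grid of mesh $|k|^{-C}$ on each interval $[k,k+1]$, with $C$ large, and apply the second bound at the grid points.

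## 3. Unknown coefficients

### 3.1 Explicit initial estimator

We adapt the conditional least-squares construction of [2, 13]. By (1.3),
$$X_{t_j}=aX_{t_{j-1}}+c_0+e_j,\qquad \mathbb E_{j-1}e_j=0,\qquad \mathbb E_{j-1}e_j^2=\sigma_1X_{t_{j-1}}+\sigma_0,$$
where $c_0=(1-a)\ell+\nu\delta$, $\sigma_1=2a\delta$ and $\sigma_0=\nu\delta^2-2a\delta\ell$.

Obtain $(\tilde a,\tilde c_0)$ by ordinary least squares. Regress the squared residuals $\tilde e_j^2$ on $(X_{t_{j-1}},1)$ to obtain $(\tilde\sigma_1,\tilde\sigma_0)$. Then put
$$\tilde\ell=\frac{\tilde c_0-2\tilde a\tilde\sigma_0/\tilde\sigma_1}{1+\tilde a},\qquad \tilde\beta=-\frac{\log\tilde a}h,\qquad \tilde\gamma=\frac{\tilde\sigma_1\tilde\beta}{\tilde a(1-\tilde a)},\qquad \tilde\nu=\frac{2\tilde\beta}{\tilde\gamma}\Big(\frac{\tilde c_0}{1-\tilde a}-\tilde\ell\Big).\tag{3.1}$$
Undefined or inadmissible values, here and below, are replaced by arbitrary admissible ones.

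**Lemma 3.1.** For every $\nu>0$, the errors of $\tilde\ell$ and $\tilde\gamma$ are $O_p(n^{-1/2})$. Those of $\tilde\nu$ and $\tilde\beta$ are $O_p(T^{-1/2})$.

*Proof.* The normalized design matrix converges to a positive definite limit. The cumulants give $\mathbb E_{j-1}e_j^{2k}\lesssim\{h(y_{j-1}+h)\}^k$. Martingale orthogonality thus gives errors $O_p(\sqrt{h/n})$ in the first regression.

Expanding the square and using orthogonality again,
$$\frac1{nh}\sum_j(1,y_{j-1})(\tilde e_j^2-e_j^2)=O_p(1/n).$$
The martingale differences $\zeta_j=e_j^2-\mathbb E_{j-1}e_j^2$ are $O(h)$ in every $L^k$. So the second regression has errors $O_p(h/\sqrt n)$.

The formulas (3.1) are identities at the true values, and $-\log a/\{a(1-a)\}$ is smooth at $a=1$. The delta method completes the proof. ∎

### 3.2 Plug-in likelihood for $\nu\le2$

Following Le Cam [11], round $(\tilde\nu,\tilde\beta,\tilde\gamma)$ to a grid with meshes $(T^{-1/2},T^{-1/2},n^{-1/2})$. Call the result $\hat\vartheta$, and put $\hat\kappa=2\hat\beta/\hat\gamma$.

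If $\hat\nu>1+T^{-1/4}$, let $\hat\Pi_n=\Pi_n^{\hat\vartheta}$. Otherwise let $\hat\Pi_n$ have density proportional to
$$u\mapsto e^{(n+1)\hat\kappa u}\prod_{j=0}^n(X_{t_j}-u)_+^{\hat\nu-1}.\tag{3.2}$$
Let $\hat\ell_n$ be the median of $\hat\Pi_n$.

**Theorem 3.2.** Assume (1.2) and one of (ii)–(v), with all four parameters unknown. Then $\|\hat\Pi_n-\Pi_n^\vartheta\|\to0$ in probability. Consequently
$$\hat\ell_n-\ell^*_{n,1}=o_p(r_n),\qquad r_n^{-1}(\hat\ell_n-\ell)\xrightarrow{\mathcal L}\tau_1 .$$
For $0<\eta<1$, the interval between the $\eta/2$ and $1-\eta/2$ quantiles of $\hat\Pi_n$ covers $\ell$ with probability tending to $1-\eta$.

*Proof.* We use Pitman's identity [14]. For a translation-equivariant statistic $\bar\ell$, the conditional law of $\ell-\bar\ell$, given the differences of the observations, is $\Pi_n^\vartheta(\bar\ell+\cdot)$. In particular, $\Pi_n^\vartheta((-\infty,\ell])$ is exactly uniform.

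The coverage assertion therefore follows from convergence in total variation. So do the assertions about the median, since $Z_n\to Z$ in $L^1$ and the limiting median is unique. It remains to prove convergence in total variation.

*The case $1<\nu\le2$.* With probability arbitrarily close to one, $\hat\vartheta$ takes one of a bounded number of grid values. It thus suffices to consider a deterministic sequence $\vartheta_n$ whose errors have the orders in Lemma 3.1.

The corresponding changes in $(\nu,\log a,\log\delta)$ are $O(T^{-1/2})$, $O(hT^{-1/2})$ and $O(n^{-1/2})$. Make these changes one at a time, and bound the one-step Kullback–Leibler divergences.

For the first two changes, reveal the Poisson variable in (1.3). The gamma and Poisson divergences give the bounds $O(1/\{T(1+z)\})$ and $O(zh^2/T)$. For the third, (2.1) shows that $|S_2|\le C+(\sqrt x-\sqrt z)^2$, and that this bound has an exponential moment uniformly in $z$. A change $t$ in $\log\delta$ therefore has chi-square divergence $O(t^2)$.

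Each divergence, in either direction, is consequently at most
$$\frac Cn\Big(1+y+\frac1{y+h}\Big).\tag{3.3}$$
Since $\nu>1$, the total divergences are bounded, and the laws at $\vartheta_n$ and $\vartheta$ are mutually contiguous. By the triangle inequality, (3.3) also bounds the squared Hellinger distance between their kernels.

We now separate the states that carry information on $\ell$ from those that carry information on $\vartheta$. Put $\epsilon_n=\sqrt h+(nr^2)^{1/4}\to0$. Consider a chain started from $\pi$ that uses the parameters $(\vartheta,rv)$ at states below $\epsilon_n$, and $(\vartheta_n,0)$ above. Compare it with the model $(\vartheta_n,rv)$, evaluating the Hellinger sum under the latter.

The initial distance vanishes. The states below $\epsilon_n$ contribute $o(1)$ in mean, by (3.3). By Lemma 2.1(b), the other states contribute at most a multiple of
$$nr^2\epsilon_n^{-2}+n\,\varpi_{\nu_n}(1\wedge r/\delta)\,e^{-c/\sqrt h}.$$
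The first term vanishes. So does the second if $h\le n^{-1/2}$. If $h>n^{-1/2}$, then $|\nu_n-\nu|\log n\to0$, and the second term is $O(b_nh^{-\nu}e^{-c/\sqrt h})=o(1)$. By (1.5), the two laws merge in total variation.

Let $\Lambda_n$ be the likelihood ratio of $(\vartheta_n,0)$ against $(\vartheta,0)$, and let $Z_n'$ be the boundary likelihood ratio at $\vartheta_n$, with the same scale $r$. Superscripts $-$ and $+$ denote the products of transition factors from states below and above $\epsilon_n$. We have shown that
$$\mathbb E\big|\Lambda_nZ_n'(v)-\Lambda_n^+Z_n^-(v)\big|\to0 .$$
The special cases $v=0$ and $\vartheta_n=\vartheta$ give $\mathbb E|\Lambda_n-\Lambda_n^+|\to0$ and $\mathbb E|Z_n(v)-Z_n^-(v)|\to0$. These expectations are at most $2$, and $1/\Lambda_n=O_p(1)$ by contiguity. Hence, for every $M$,
$$\int_{-M}^M|Z_n'(v)-Z_n(v)|\,dv\to0\quad\text{in probability}.\tag{3.4}$$

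For the tails, apply Pitman's identity under $\vartheta_n$ to the statistic $\ell^*_{n,1}$ computed with $\vartheta$:
$$\mathbb E_{\vartheta_n}\Pi_n^{\vartheta_n}\big(|u-\ell^*_{n,1}|>Mr\big)=\mathbb P_{\vartheta_n}\big(|\ell^*_{n,1}|>Mr\big).$$
By Theorem 2.5 and mutual contiguity, $\Pi_n^{\vartheta_n}(|u|>M_nr)\to0$ in probability whenever $M_n\to\infty$. Together with (3.4), this proves the claim.

*The case $\nu\le1$.* With probability tending to one, (3.2) is used. Its local ratio is
$$\tilde Z_n(v)=e^{(n+1)\hat\kappa rv}\prod_j(1-rv/y_j)_+^{\hat\nu-1}.$$
If $\nu<1$, then $nr\to0$ and $\mathbb E\sum_{y_j>Mr}r/y_j\lesssim M^{\nu-1}$. Also $M^\nu-(M-v)^\nu\to0$ as $M\to\infty$. If $\nu=1$, then $(n+1)\hat\kappa r\to1$, and (1.2) gives
$$|\hat\nu-1|\sum_jr/y_j=O_p(T^{-1/2}\log n)=o_p(1).$$
In both cases, (2.9) yields $\tilde Z_n(v)-Z_n(v)\to0$ in probability for every $v$.

Put $t=\min_jy_j/r-v$. The function $\tilde Z_n$ vanishes for $t\le0$. Uniformly in $t>0$,
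$$\tilde Z_n(v)\le O_p(1)\,(t^{\nu/2-1}\wedge t^{-2}).$$
Near $t=0$, only the smallest observation gives a singular factor, because the limiting Poisson points are distinct. For $v<0$ and $\nu<1$, all factors are at most one, and we keep those of the $k$ smallest observations, where $k(1-\nu)>2$. For $v<0$ and $\nu=1$, the preceding estimates give $\tilde Z_n(v)\le e^{-|v|/2}$ with probability tending to one.

This envelope and the tightness of $Z_n$ in $L^1$ upgrade the pointwise convergence to $\int|\tilde Z_n-Z_n|\to0$ in probability. ∎

### 3.3 Weighted improvement for $\nu>2$

Repeat the second regression of Section 3.1 with weights
$$(X_{t_{j-1}}-\tilde\ell+\varepsilon_n)^{-2},\qquad \varepsilon_n=h+n^{-1/10}.$$
Insert the resulting coefficients $(\check\sigma_1,\check\sigma_0)$ into the first formula of (3.1), and call the estimate $\check\ell_n$.

**Theorem 3.3.** Assume (1.2) and $\nu>2$. With $(\nu,\beta)$ fixed, the model for $(\ell,\log\gamma)$ is LAN at rate $\sqrt n$, with information matrix
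$$\frac12\begin{pmatrix}\pi(y^{-2})&-\pi(y^{-1})\\-\pi(y^{-1})&1\end{pmatrix}.$$
The Hájek–Le Cam variance bound for $\ell$ is therefore $2(\nu-1)^2(\nu-2)/\kappa^2$. With all four parameters unknown,
$$\sqrt n\,(\check\ell_n-\ell)\xrightarrow{\mathcal L}N\big(0,\ 2(\nu-1)^2(\nu-2)/\kappa^2\big).$$

*Proof.* Change $\ell$ by $u$ and $\log\gamma$ by $t$, where $u,t=O(n^{-1/2})$. Let $y$ lie in a compact subset of $(0,\infty)$. By (2.2), the score along this segment is
$$\tfrac12(t-u/y)(N^2-1)+o(n^{-1/2})\quad\text{in }L^2 .$$
The range $x\le1$ is negligible here, because $x^{\nu-3}$ is integrable. The conditional variance changes by the relative amount $t-u/y+o(n^{-1/2})$, and the conditional mean by $O(h/\sqrt n)$. Integrating the score for an upper bound, and using the test function of (2.3) for a lower bound, gives
$$H^2=\tfrac18(t-u/y)^2+o(1/n).$$
Outside the compact set, use Lemma 2.1(b) and the $O(t^2)$ bound for a change of scale proved above. Lemma 2.3 and the martingale central limit theorem now give LAN. The variance bound is $2/\operatorname{var}_\pi(1/y)$, which has the stated value.

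For the estimator, take $\ell=0$ by equivariance. Expand the weights to second order in $\tilde\ell=O_p(n^{-1/2})$. In the normal equations, scaled by $1/(h\sqrt n)$, replacing the weights by $(y_{j-1}+\varepsilon_n)^{-2}$ and $\tilde e_j^2$ by $e_j^2$ changes the noise term by $O_p(n^{-1/2}\varepsilon_n^{-4})=o_p(1)$. The terms linear in the estimation errors are bounded by martingale orthogonality, and the others by their absolute values.

The weighted design matrix, divided by $n$, converges to
$$\Sigma=\pi\big((y^{-1},1)^\top(y^{-1},1)\big).$$
For the noise, $\mathbb E_{j-1}\zeta_j^2/\sigma_1^2\to2y^2$ at each fixed state $y$. Also $\zeta_j/\{h(y_{j-1}+h)\}$ has bounded conditional fourth moment. Since $\varepsilon_n\gtrsim h$ and $\pi(y^{-2})<\infty$, dominated convergence verifies the variance and Lindeberg conditions in
$$\frac1{\sigma_1\sqrt n}\sum_j\frac{(1,y_{j-1})^\top\zeta_j}{(y_{j-1}+\varepsilon_n)^2}\xrightarrow{\mathcal L}N(0,2\Sigma).$$
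Finally, (3.1) gives $\sqrt n\,\check\ell_n=-\sqrt n(\check\sigma_0-\sigma_0)/\sigma_1+o_p(1)$. Its limiting variance is $2(\Sigma^{-1})_{11}=2/\operatorname{var}_\pi(1/y)$. ∎

**Remark 3.4.**

1. Use $\check\ell_n$ when $\tilde\nu>2+T^{-1/4}$, and $\hat\ell_n$ otherwise. By Lemma 3.1, this single estimator has the limit law of Theorem 3.2 or 3.3 in each of the five cases. For $\nu>2$, a confidence interval follows by estimating the variance in Theorem 3.3.

2. The authors of [2] comment that efficiency of a Gaussian approximation may seem surprising for a noncentral chi-square transition law. For the boundary, the proof of Theorem 2.2 shows how far this phenomenon extends. In (i) and (iii), the information is asymptotically that of the Gaussian approximation, $\frac12\sum y_{j-1}^{-2}$. In (ii), a fraction $\max\{\log(nh^2),0\}/\log T$ comes from non-Gaussian transitions near the boundary. In (v), formula (2.9) shows that the smallest observations determine the likelihood ratio.

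3. The sample minimum has the optimal rate in (iv) and (v). In (iii), the whole path stays at distance at least of order $m=T^{-1/(\nu-1)}$ from the boundary. Nevertheless $\ell$ is located with error of order $\sqrt{hm}=o(m)$.

4. All results are pointwise in $\vartheta$, and we claim no uniformity across $\nu=1$ or $\nu=2$. Convergence of moments is proved for known $\vartheta$. For unknown $\vartheta$ we prove convergence in law.
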